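# A Single Column Decides Strong Mixing for Positive Markov Random Fields in the Plane

Claude

*Autonomous unpublished manuscript*

*Abstract*— Priors for layered media are often built by fixing the law of a vertical column and then coupling the columns laterally. This paper determines how far the first choice restricts the second. The fields considered live on $\mathbb Z^2$, take finitely many values, and have a translation-invariant, strictly positive, eight-neighbor specification. No unilateral structure, symmetry, monotonicity, or weak coupling is assumed. Such a specification is shown to be strongly mixing on rectangles if and only if, under one stationary Gibbs measure, a column has continuous conditional probabilities whose interaction coefficients satisfy $\sum_k k\log k\,\delta(k)<\infty$. The Gibbs measure is then unique, and $\delta(k)$ in fact decays exponentially. The same conclusions hold when the column is a Bernoulli sequence, a Markov chain of any order, or a hidden Markov chain with a finite, irreducible, aperiodic state process. An application shows that edge effects decay exponentially in Markov–Bernoulli random fields with nondegenerate parameters.

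*Index Terms*— Markov random fields, stratified media, strong spatial mixing, phase transitions, hidden Markov chains, logarithmic Sobolev inequalities.

## I. INTRODUCTION

A two-dimensional (2-D) model of a stratified medium has two tasks. It must reproduce the one-dimensional (1-D) statistics observed along a vertical trace, and it must make the layers persist from trace to trace. Idier and Goussard [1] imposed both requirements as design constraints. They obtained a unilateral Markov random field (MRF) with Bernoulli columns, and discussed whether richer models could keep such explicit column statistics. Pickard fields [2], whose columns are Markov chains, follow the same principle.

This raises a general question. General MRF's can sustain long-range order and can have several phases. Can they still do so once a simple column law has been prescribed? Nothing obvious forbids it, since the law of one column seems to say nothing about the dependence between distant columns. We show that, for positive fields, the answer is no. More precisely, the law of one column determines whether the whole model is strongly mixing, uniformly over all boundary conditions.

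Three lines of earlier work are close to this result. First, Marcovici and Taati [3] proved by entropy contraction that a positive-rate probabilistic cellular automaton with a stationary Bernoulli measure is exponentially ergodic. In that setting each column is generated from the previous one by a known local rule. In a general MRF the transition between columns is neither known nor local, and influence has no finite speed of propagation.

Second, Schonmann [4] found that a column of the low-temperature Ising model is not Gibbsian. This phenomenon has been studied further for monotone models [5] and by low-temperature expansions [6], while regularity of Ising columns in the uniqueness region is treated in [7]. These works start from knowledge of the 2-D model and deduce properties of the column. We argue in the opposite direction, for an arbitrary positive model.

Third, Cirac *et al.* [8] conjectured that a tensor-network state has a gap in the bulk exactly when its boundary interaction is short-ranged. Kastoryano *et al.* [9] and Pérez-García and Pérez-Hernández [10] derived a gap from locality and homogeneity assumptions on the boundary states of all rectangles. Marginals on a slice are also examined in [11], in connection with bulk criticality. The results of [9] and [10] cover quantum states, and ours do not. For classical positive fields, however, we obtain an equivalence, and it involves only one line of one measure.

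The proof has two main steps. The first shows that passing from a column to its neighbor contracts the Rényi divergence, using no information about the transition other than the column law. The second shows that this contraction makes the *rows* regular, so that the first step can be repeated after a quarter turn. Exchanging the axes of a smoothing transfer operator is an idea familiar from Euclidean field theory [12].

Section II states the results and gives the main argument. Section III applies them to layered models and to phase transitions, and Section IV concludes. The longer proofs are in the Appendices.

## II. COLUMN LAWS AND MIXING OF THE FIELD

### A. Problem Statement and Definitions

*1) Gibbs Measures:* Let $S$ be a finite alphabet. A *cell* is a $2\times2$ square of $\mathbb Z^2$, and $d$ is the $\ell^\infty$ distance. Fix a weight $w:S^4\to(0,\infty)$. For a finite set $\Lambda$ and an exterior configuration $\xi$, let $P_\Lambda^\xi$ be the law on $S^\Lambda$ proportional to the product of $w$ over the cells that meet $\Lambda$. It depends on $\xi$ only through the ring $\partial\Lambda$ of sites at distance one from $\Lambda$.

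A *Gibbs measure* is a law $P$ for $(X_{ij})\in S^{\mathbb Z^2}$ with these conditional distributions. It is *stationary* if it is invariant under all translations. Any positive translation-invariant specification of finite range takes this form after sites are grouped into blocks. A column then means a strip as wide as the horizontal range.

Put
$$M=(\max w/\min w)^4,\qquad \alpha=1/(M|S|).$$
Changing one site changes the weight of a configuration by a factor in $[1/M,M]$. Hence any pattern on $m$ sites has probability at least $\alpha^m$, conditionally on any set of other sites.

*Definition 1:* The weight $w$ is *strongly mixing on rectangles* if there are $C,\gamma>0$ such that
$$\left|\log\frac{P_\Lambda^{\xi'}(x_\Delta)}{P_\Lambda^{\xi}(x_\Delta)}\right|\le Ce^{-\gamma d(u,\Delta)} \tag{1}$$
for every rectangle $\Lambda$, every pattern $x_\Delta$ on $\Delta\subset\Lambda$, and all $\xi,\xi'$ that differ only at a site $u$.

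This is a ratio form of the usual strong mixing condition [13].

*2) Column Laws:* For a stationary Gibbs measure, let $\nu$ be the law of the column $X_j=(X_{ij})_{i\in\mathbb Z}$. It has full support. Let $x^{i,a}$ denote the column $x$ with its $i$th letter replaced by $a$.

*Definition 2:* The law $\nu$ is *regular* if the conditional law of one letter given all the others has a continuous version. In that case, for $x,x'$ that differ on a finite set, let $r(x,x')$ be the continuous version of the conditional odds of $x'$ against $x$. The *interaction coefficient* at distance $k\ne0$ is
$$\delta(k)=\sup\left|\log r(x,x^{0,a})-\log r(y,y^{0,a})\right|,$$
where the supremum is over $a\in S$ and over $x,y$ that differ only at site $k$.

Thus $\delta(k)=\delta(-k)$ is the largest mixed second difference of the 1-D energy. It vanishes beyond the order of a Markov chain, and equals $4|J_k|$ for an Ising chain with couplings $J_k$. Single-site odds always lie in $[1/M,M]$.

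Write $\operatorname{Ent}(F)=E[F\log F]-EF\log EF$. The law $\nu$ satisfies a *logarithmic Sobolev inequality* (LSI) if, for some $C_0$ and all bounded measurable $f$,
$$\operatorname{Ent}_\nu(f^2)\le C_0\,\mathcal E(f),\qquad \mathcal E(f)=\sum_{i,a}\int\big(f(x^{i,a})-f(x)\big)^2\,d\nu(x). \tag{2}$$

*3) Adjacent Columns:* Define $Kf(x)=E[f(X_0)\mid X_1=x]$. Its adjoint in $L^2(\nu)$ is $K^*f(x)=E[f(X_1)\mid X_0=x]$.

*Definition 3:* The measure $P$ is *column-contractive* if there is $\theta\in(0,1)$ such that, for all $f\in L^2(\nu)$,
$$\max\big(\|Kf\|_2,\|K^*f\|_2\big)\le\|f\|_2^{\theta}\,\|f\|_1^{1-\theta}. \tag{3}$$

For a probability density $f$, this says that the Rényi divergence $\log\|f\|_2^2$ shrinks by the factor $\theta$.

### B. Main Results

*Theorem 1:* For a strictly positive cell weight $w$ on a finite alphabet, the following statements are equivalent.

1) Some stationary Gibbs measure has a regular column law with $\sum_{k\ge2}k\log k\,\delta(k)<\infty$.
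2) Some stationary Gibbs measure has a regular column law that satisfies $\sum_k\delta(k)<\infty$ and an LSI.
3) Some stationary Gibbs measure is column-contractive.
4) The weight $w$ is strongly mixing on rectangles.
5) There is exactly one Gibbs measure, and its column and row laws are regular with exponentially decaying interaction coefficients.

Uniqueness in 5) is among all Gibbs measures, stationary or not.

The second theorem does not assume regularity. Write $\nu(v)$ for the probability of a finite word $v$. Say that $\nu$ has *finite rank* if the functions $v\mapsto\nu(uv)$, indexed by the words $u$, span a finite-dimensional space.

*Theorem 2:* Let $w$ be as in Theorem 1. If some stationary Gibbs measure has a column law of finite rank that is mixing under the shift, then 1)–5) hold.

This covers Bernoulli columns, Markov columns of any order, and hidden Markov columns with a finite, irreducible, aperiodic state chain. Theorem 2 is proved in Appendix C. The rest of this section proves Theorem 1. The implication 5) ⇒ 1) is immediate, and 1) ⇒ 2) is the following 1-D fact.

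*Lemma 1:* A regular column law with $\sum k\log k\,\delta(k)<\infty$ satisfies an LSI.

*Proof:* See Appendix A.

### C. Contraction Between Adjacent Columns

We know almost nothing about the law of the rest of the field given one column. The key observation is that certain of its moments are odds of $\nu$. These moments give a one-sided concentration inequality, and one side is enough.

*Proposition 1:* Statement 2) implies statement 3), for the same measure.

*Proof:* Let $X$ be column $0$, and let $U$ be the rest of the field. Let $F=F(U)$ be bounded above and away from zero, with $EF=1$. Put $f(x)=E[F\mid X=x]$. We show that
$$EF^2\ge(Ef^2)^{1+c} \tag{4}$$
with $c>0$ independent of $F$. Taking $F$ to depend on a neighboring column gives (3) with $\theta=1/(1+c)$. General functions follow by scaling, truncation, and $|Kf|\le K|f|$.

*Step 1: Moment identities.* Fix a finite set $A$ of sites of the column, all of the same parity, and fix letters $(a_i)_{i\in A}$. For $B\subset A$, let $x^B$ be $x$ with $a_i$ substituted at each $i\in B$.

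Let $R_i=R_i(U,x)\le M$ be the factor by which the substitution at $i$ multiplies the weight of the configuration. No cell contains two sites of $A$, so the substitution on $B$ multiplies the weight by $\prod_{i\in B}R_i$. A change of variables on $B$, once under $P$ and once under $\nu$, gives
$$E\Big[F\prod_{i\in B}R_i\,\Big|\,X=x\Big]=r(x,x^B)\,f(x^B). \tag{5}$$
The same identity holds with $F$ and $f$ replaced by $1$. There are countably many such identities, so for almost every $x$ they all hold. Fix such an $x$, and write $r_i=r(x,x^{\{i\}})$.

*Step 2: A one-sided bound.* For $t\in[0,\infty)^A$, (5) gives
$$Z(t):=E\Big[\prod_{i\in A}(1+t_iR_i)\,\Big|\,x\Big]=\sum_{B\subset A}r(x,x^B)\prod_{i\in B}t_i .$$
Let $B$ be a random set with law proportional to the summand. Then $j\in B$ has probability at most $Mt_j$. Definition 2 also gives, for $i\notin B$,
$$r(x^B,x^{B\cup\{i\}})\le r_i+M\sum_{j\in B}\delta(i-j).$$
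Now $\partial_i\log Z$ is the mean of $r(x^B,x^{B\cup\{i\}})\mathbf 1_{i\notin B}$. Therefore
$$\partial_i\log Z(t)\le r_i+M^2\sum_{j\ne i}\delta(i-j)\,t_j .$$
Put $\bar\delta=\sum_{k\ne0}\delta(k)$. Integrating along the segment from $0$ to $t$ yields
$$\log Z(t)\le\sum_it_ir_i+\tfrac12M^2\bar\delta\sum_it_i^2. \tag{6}$$

*Step 3: Information lost at $x$.* Let $Q_x$ be the law with density $F/f(x)$ with respect to the law of $U$ given $x$. Let $D_x$ be the corresponding Kullback–Leibler divergence. Put
$$s_i=\big(f(x^{\{i\}})/f(x)-1\big)_+ .$$
By (5), $E_{Q_x}R_i=r_i(1+s_i)$ whenever $s_i>0$.

Take $t_i=\kappa s_i$ with $\kappa=1/(M^3(1+\bar\delta))$. The variational formula for divergence, the bound $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and (6) give
$$
\begin{aligned}
D_x&\ge E_{Q_x}\sum_i\log(1+t_iR_i)-\log Z(t)\\
&\ge\sum_it_ir_is_i-\tfrac12M^2(1+\bar\delta)\sum_it_i^2\ \ge\ \frac{\kappa}{2M}\sum_{i\in A}s_i^2 .
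\end{aligned}
$$
Choose each $a_i$ to maximize $s_i$, and let $A$ increase to the parity class with the larger sum. With $c_1=\kappa/(4M|S|)$, we obtain
$$D_x\ge c_1\Gamma(x),\qquad\Gamma(x)=\sum_{i,a}\big(f(x^{i,a})/f(x)-1\big)_+^2 .$$

*Step 4: Averaging over $x$.* By Jensen's inequality,
$$E[F^2\mid x]/f(x)^2=E_{Q_x}[F/f(x)]\ge e^{D_x}.$$
A second use of Jensen's inequality gives
$$EF^2\ge E\big[f^2e^{c_1\Gamma}\big]\ge Ef^2\cdot\exp\left(c_1\frac{E[f^2\Gamma]}{Ef^2}\right). \tag{7}$$

The quantity $E[f^2\Gamma]$ is the contribution of the positive increments to $\mathcal E(f)$. Reversing a substitution turns a negative increment into a positive one, and changes the measure by a factor at most $M$. Hence
$$E[f^2\Gamma]\ge\frac{\mathcal E(f)}{1+M}\ge\frac{\operatorname{Ent}(f^2)}{C_0(1+M)}.$$

Finally, apply Jensen's inequality to $\log(1/f)$ under the density $f^2/Ef^2$. Since $Ef=1$, this gives $\operatorname{Ent}(f^2)\ge Ef^2\log Ef^2$. Substitution in (7) proves (4), with $c=c_1/(C_0(1+M))$. □

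### D. Reduction to a Vector Markov Chain

In [1], the columns form a Markov chain by construction. For an infinite Gibbs field, this does not follow from the definition. An entropy argument of the kind used in [14] removes the difficulty.

*Lemma 2:* Let $P$ be a stationary Gibbs measure. Let $\tilde P$ be the stationary Markov chain of columns with the same law of $(X_0,X_1)$. Then $\tilde P$ is a stationary Gibbs measure for $w$.

*Proof:* We use the variational principle [15, Theorem 15.39]: a stationary measure is Gibbs if and only if it maximizes the entropy per site plus $E\log w$. The measure $\tilde P$ is stationary and has the same value of $E\log w$ as $P$. It remains to compare entropies.

Let $H_n$ be the entropy rate of $n$ adjacent columns under the vertical shift. The entropy per site is $\lim H_n/n$. By the addition formula for entropy rates,
$$H_{n+1}-H_n=\lim_{m\to\infty}\frac1m H\big(X_{1,n+1},\dots,X_{m,n+1}\mid X_1,\dots,X_n\big).$$
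This is at most $H_2-H_1$ under $P$, and equal to $H_2-H_1$ under $\tilde P$. Since $H_1$ and $H_2$ are the same for both measures, $\tilde P$ is also a maximizer. □

The replacement leaves $K$ unchanged, so it preserves (3).

### E. From Columns to Rows

The next estimate shows that distant columns decouple even when arbitrary values are prescribed along two rows between them.

*Proposition 2:* Let $P$ be a column-contractive stationary Gibbs measure whose columns form a Markov chain. There are $C,\gamma>0$ with the following property.

Let $y$ be a finite pattern with at most $N\ge2$ sites in every column, and at most two sites in each of the columns $1,\dots,n$. Let $y_L,y_G,y_R$ be its parts in the columns $j\le0$, $1\le j\le n$, and $j>n$. If $n\ge C\log N$, then
$$\left|\log\frac{P(y_L,y_G,y_R)\,P(y_G)}{P(y_L,y_G)\,P(y_G,y_R)}\right|\le Ce^{-\gamma n}. \tag{8}$$

*Proof:* See Appendix B.

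*Lemma 3:* Let $\lambda$ be the row or column law of a stationary Gibbs measure. Suppose that
$$\left|\log\frac{\lambda(uvz)\lambda(v)}{\lambda(uv)\lambda(vz)}\right|\le Ce^{-\gamma|v|} \tag{9}$$
for all words $u,z$ and all sufficiently long words $v$. Then $\lambda$ is regular, with exponentially decaying interaction coefficients.

*Proof:* Put
$$\rho_n(x)=\log\lambda\big(x^{0,a}_{[-n,n]}\big)-\log\lambda\big(x_{[-n,n]}\big).$$
Add one letter on the right and then one on the left. By (9), $|\rho_{n+1}-\rho_n|\le4Ce^{-\gamma n}$ for large $n$. Thus $\rho_n$ converges uniformly at an exponential rate. By martingale convergence, its limit is a version of the conditional log-odds. Since $\rho_{|k|-1}$ does not depend on $x_k$, the bound on $\delta(k)$ follows. □

### F. Completion of the Proof of Theorem 1

*1) Proof that 3) Implies 4):* By Lemma 2 and Proposition 2, some stationary Gibbs measure satisfies (8). Taking $y$ in a single row shows that its row law satisfies (9). By Lemmas 3 and 1, this row law has summable coefficients and satisfies an LSI.

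Now exchange the two axes. Proposition 1, Lemma 2, and Proposition 2 give a stationary Gibbs measure that satisfies (8) with rows in place of columns. The two measures might differ at this stage, but they share the kernels $P_\Lambda^\xi$.

Take $\Lambda,\Delta,u,\xi,\xi'$ as in (1), and put $\ell=d(u,\Delta)$. The left side of (1) vanishes unless $u\in\partial\Lambda$, and it never exceeds $2\log M$. So assume that $u\in\partial\Lambda$ and that $\ell$ is large.

Changing $\xi$ to $\xi'$ multiplies the weight by a positive function $\varphi$ of the letters on $V=\{v\in\Lambda:d(u,v)=1\}$. Therefore
$$\frac{P_\Lambda^{\xi'}(x_\Delta)}{P_\Lambda^{\xi}(x_\Delta)}=\frac{E_\Lambda^\xi[\varphi\mid x_\Delta]}{E_\Lambda^\xi[\varphi]}.$$
Let $W$ be the rectangle $\{v\in\Lambda:d(u,v)<\ell\}$. It contains $V$ and is disjoint from $\Delta$. The numerator and denominator are both averages of $E_W^\zeta[\varphi]$, over configurations $\zeta$ that agree with $\xi$ outside $\Lambda$. It is thus enough to show that $\log P_W^\zeta(x_V)$ varies by $O(e^{-\gamma\ell})$ over such $\zeta$.

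The variable sites of $\partial W$ belong to $\Lambda$. They lie on the two columns and two rows at distance $\ell$ from $u$. We change them one line at a time.

Suppose the left column contains a variable site. Then each of the next $\ell-2$ columns crosses $W$, meets $\partial W$ in exactly two sites, and misses $V$. Use these columns as the gap in (8), with $N=2\ell+1$. Apply (8) to the pattern $\zeta_{\partial W}=(y_L,y_G,y_R)$, and again with $x_V$ added. This gives
$$\log P_W^\zeta(x_V)=\log P(x_V\mid y_G,y_R)+O(e^{-\gamma\ell}).$$
The main term does not depend on the left column. The right column is treated in the same way, and the two rows are treated with the row version of (8). This proves (1). □

*2) Proof that 4) Implies 5):* Change the $O(n)$ boundary sites of $[-n,n]^2$ one at a time. By (1), the probability of a fixed pattern varies by $O(ne^{-\gamma n})$. Hence the Gibbs measure is unique, and therefore stationary.

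Let $\Lambda^-$ and $\Lambda^+$ be the parts of $[-n,n]^2$ strictly to the left and right of column $0$. Condition on all sites outside $\Lambda^-\cup\Lambda^+\cup\{0\}$. The odds of $a$ against $b$ at the origin are then
$$E_{\Lambda^-}^\xi[\varphi^-]\;E_{\Lambda^+}^\xi[\varphi^+].$$
Here $\xi_0=b$, and $\varphi^\pm$ is the weight ratio of the two cells at the origin on the corresponding side.

By (1), the logarithm of these odds varies by $O(ne^{-\gamma n})$ as the ring around the square varies. So the log-odds given only the rest of column $0$ lie within $O(ne^{-\gamma n})$ of a function of $x_{[-n,n]}$. This gives regularity and exponential decay of $\delta$. Rows are treated identically. □

## III. APPLICATIONS

### A. Markov–Bernoulli Random Fields

The Markov–Bernoulli random field (MBRF) of [1] consists of location variables $Q$ and transition variables $T$. Its parameters are three transition probabilities and a break probability $\epsilon$. An infinite MBRF is constructed in [1, Section II-G], where it is also noted that its restriction to a rectangle differs from the MBRF built on that rectangle. We can now bound the difference.

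*Corollary 1:* Suppose that all four parameters lie in $(0,1)$. Then the infinite transition field is the only Gibbs measure for its local specification. Moreover, there are $C,\gamma>0$ with the following property. If a set $\Delta$ lies in a rectangle at distance at least $\ell$ from its edges, then the laws of $(T,Q)$ on $\Delta$ under the finite and infinite MBRF's differ by at most $C|\Delta|e^{-\gamma\ell}$ in total variation.

*Proof:* The pair $(T,Q)$ has forbidden configurations, but $T$ alone does not. Indeed, its law is the product of local factors in [1, (21)], and each factor contains a strictly positive term corresponding to $q=1$.

Each factor involves two adjacent columns and three consecutive rows. Grouping sites in vertical pairs therefore gives a positive cell weight. The columns of $T$ consist of independent variables [1, Appendix B], so Theorem 1 applies.

Remove a frame of bounded width from the rectangle. On what remains, the finite and infinite transition fields are both mixtures of the same kernels $P_\Lambda^\xi$. Summing (1) over the boundary sites gives the bound for $T$, after decreasing $\gamma$. Given $T$, the location variables are independent, and each depends only on six adjacent transitions. The bound therefore extends to $(T,Q)$. □

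Theorem 2 applies in the same way to stationary Pickard fields with a positive cell measure. It also applies to any higher-order layered model that admits a positive cell weight and a mixing column law of finite rank. Such refinements may lengthen the layers, but they cannot produce long-range lateral order.

### B. Phase Transitions and Realizable Column Laws

Strong mixing implies exponential decay of correlations. Theorems 1 and 2 therefore give an obstruction of Schonmann's type that holds for every positive model and includes critical points.

*Corollary 2:* Suppose that a positive cell weight has several Gibbs measures, or has one whose correlations do not decay exponentially. Then, under every stationary Gibbs measure, the column law is either not regular or satisfies $\sum k\log k\,\delta(k)=\infty$. It is never a mixing law of finite rank.

The equivalence of 1) and 5) also shows that some well-behaved 1-D models have no 2-D extension of this kind.

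*Corollary 3:* Suppose that a regular law has coefficients that satisfy $\sum k\log k\,\delta(k)<\infty$ but do not decay exponentially. Then it is not the column law of any stationary Gibbs measure for a positive cell weight on the same alphabet. An example is the Ising chain with couplings $\beta k^{-p}$, for any $\beta\ne0$ and $p>2$.

### C. Role of the Assumptions

Positivity cannot simply be dropped. Repeating one Bernoulli column forever gives an MRF with perfect lateral order.

The hypothesis must concern the whole column of the MRF, including any hidden variables. A visible Bernoulli field could be paired with an independent, hidden, low-temperature Ising field.

A single line does not suffice in three dimensions. A stack of independent low-temperature Ising planes in the plus phase has independent letters along each vertical line, yet its specification has many Gibbs measures.

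## IV. CONCLUSION

For positive, translation-invariant, finite-alphabet MRF's in the plane, strong mixing can be read from the law of one column. Prescribing Bernoulli or Markov statistics along a trace therefore already decides the large-scale behavior of the prior. It has one phase, and the influence of boundaries decays exponentially, however the lateral interaction is chosen.

We have not determined whether the summability condition in statement 1) is optimal, nor which hard constraints can be allowed. The results concern priors. Posterior fields are not translation-invariant and would require further arguments.

## APPENDIX A
## PROOF OF LEMMA 1

LSI's for infinite-range interactions have a long history [16]. We prove the form needed here by the recursion of [17].

We use Birkhoff's theorem [18]. If a linear map sends one closed, pointed, convex cone into another, and its image has diameter $D<\infty$ in Hilbert's projective metric, then it contracts that metric by the factor $\tanh(D/4)$. For a positive matrix, $D$ is the largest logarithm of a cross-ratio of entries.

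Put $J=\sum_{k\ge1}k\delta(k)$. Let $\nu_I^z$ be the conditional law on an interval $I$ given the exterior $z$, and let $\Phi=\log\nu_I^z$. By telescoping, a mixed difference of $\Phi$ in disjoint sets $A,B$ is at most $\sum_{i\in A,j\in B}\delta(i-j)$.

*Step 1: Decoupling across a gap.* Let $|I|\le L$. Cut $I$ into consecutive blocks $B_0,\dots,B_{m+1}$, where the $m$ middle blocks have length $R$. Let $x[s,t]$ agree with $x$ on $B_s,\dots,B_t$ and equal a fixed letter elsewhere. Then
$$\Phi(x)=\Phi(x[0,1])+\sum_{t=2}^{m+1}\big(\Phi(x[0,t])-\Phi(x[0,t-1])\big).$$
Replace the $t$th summand by $\Phi(x[t-1,t])-\Phi(x[t-1,t-1])$. The total error is at most
$$b=m\sum_{R<k\le L}k\delta(k).$$

The new energy couples only adjacent blocks, with mixed differences at most $J$. Summing its exponential over the middle blocks gives a product of $m+1$ matrices, each of projective diameter at most $J$. Hence, under $\nu_I^z$, the log cross-ratios of the joint law of the two end blocks are at most
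$$\eta=J\tanh^m(J/4)+4b.$$
The density of that joint law with respect to the product of its marginals is therefore within $\beta=e^\eta-1$ of $1$.

*Step 2: Splitting the entropy.* Consider a law with divergence $D$ from $\nu_I^z$. Let $p,p'$ be its marginal densities on the two end blocks, with divergences $D_1,D_2$. The variational formula gives $D\ge D_1+D_2-\log E[pp']$. By Step 1 and Pinsker's inequality,
$$E[pp']-1\le\beta\,\|p-1\|_1\|p'-1\|_1\le2\beta D.$$
Thus $(1-2\beta)D\le(D-D_1)+(D-D_2)$. Equivalently,
$$(1-2\beta)\operatorname{Ent}(f^2)\le E\operatorname{Ent}(f^2\mid x_{B_0})+E\operatorname{Ent}(f^2\mid x_{B_{m+1}}). \tag{A.1}$$

*Step 3: Recursion.* Let $L_n=(3/2)^n$. Let $C_n$ be the best LSI constant valid for all $\nu_I^z$ with $|I|\le L_n$. It is finite by positivity.

Suppose $L_{n-1}<|I|\le L_n$, and take $m=\lceil\sqrt n\rceil$ and $R=\lfloor L_n/n^3\rfloor$. For large $n$, the middle third of $I$ contains $n^2$ disjoint gaps of length $mR$. For each of them, both conditional entropies in (A.1) concern intervals of length at most $L_{n-1}$. Applying the LSI on these intervals counts only the sites of the gap twice. Averaging over the gaps gives
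$$C_n\le\frac{1+n^{-2}}{1-2\beta_n}\,C_{n-1}.$$

A large integer $k$ satisfies $R<k\le L_n$ for $O(\log\log k)$ values of $n$, each of size $O(\log k)$. The corresponding values of $m$ add up to $O(\log k)$. The hypothesis therefore gives $\sum b_n<\infty$, and hence $\sum\beta_n<\infty$. It follows that $\sup_n C_n<\infty$.

*Step 4: Infinite volume.* By continuity and the bound on mixed differences, $\nu_I^z\ge e^{-2J}\nu_I^{z'}$ for all $z,z'$. So for a tail event $G$, we have $\nu(A\cap G)\ge e^{-2J}\nu(A)\nu(G)$ for every cylinder $A$, and hence for every event $A$. Taking $A=G^c$ shows that the tail is trivial.

By Step 3, $E\operatorname{Ent}(f^2\mid x_{I^c})\le(\sup C_n)\,\mathcal E(f)$. Letting $I\uparrow\mathbb Z$ and using backward martingale convergence gives (2). □

## APPENDIX B
## PROOF OF PROPOSITION 2

Norms and inner products refer to $\nu$. All constants depend only on $\alpha$ and $\theta$.

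Let $e_j$ be the indicator that column $j$ agrees with $y$. Let $f_j$ be the density of $X_j$ given the part of $y$ strictly to its left, and let $g_j$ be its density given the part strictly to its right. Define $f'_j$ in the same way with $y_L$ deleted, and $g'_j$ with $y_R$ deleted. Put $\bar g_j=e_jg_j$ and $\bar g'_j=e_jg'_j$.

By the Markov property,
$$f_{j+1}=\frac{K(e_jf_j)}{p_j},\qquad g_{j-1}=\frac{K^*\bar g_j}{q_j}, \tag{B.1}$$
where $p_j=\|e_jf_j\|_1$ and $q_j=\|\bar g_j\|_1$. These two numbers are conditional probabilities of the pattern in column $j$. They are always at least $\alpha^N$, and at least $\alpha^2$ for $1\le j\le n$. The primed densities obey the same relations.

For any $1\le j\le n$, the ratio in (8) equals
$$\frac{\langle f_j,\bar g_j\rangle\langle f'_j,\bar g'_j\rangle}{\langle f_j,\bar g'_j\rangle\langle f'_j,\bar g_j\rangle}. \tag{B.2}$$

*Step 1: Upper bounds.* Far to the left, $f_j=1$. By (3) and (B.1),
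$$\log\|f_{j+1}\|_2\le\theta\big(\log\|f_j\|_2+\log(1/p_j)\big).$$
Hence, for $1\le j\le n$,
$$\log\|f_j\|_2\le(2+N\theta^{j-1})\,\frac{\log(1/\alpha)}{1-\theta}.$$
The same argument applies to the other three densities, starting from the right for $g_j$ and $g'_j$. If $n\ge C\log N$, all four have $L^2$ norm at most a constant $B$ for $n/4\le j\le3n/4$.

*Step 2: Lower bounds.* Apply (3) to $1+t\phi$, with $\phi$ bounded and centered, and let $t\to0$. This gives $\|K\phi\|_2^2\le\theta\|\phi\|_2^2$, which extends to all centered $\phi\in L^2$. For nonzero $\phi\ge0$, Chebyshev's inequality then yields
$$\nu\big(K^m\phi<\tfrac12\|\phi\|_1\big)\le4\theta^m\|\phi\|_2^2/\|\phi\|_1^2. \tag{B.3}$$
The same holds for $K^*$.

Define
$$A_j\phi=K(e_j\phi)/q_{j+1},\qquad A_j^{(m)}=A_{j+m-1}\cdots A_j.$$
Given all other sites, the prescribed values in $m-1$ columns of the gap occur with probability at least $\alpha^{2m}$. So, within the gap and for $\phi\ge0$,
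$$A_j^{(m)}\phi\ge\alpha^{2m}K^m(e_j\phi),\qquad g_j\ge\alpha^{2m}(K^*)^m\bar g_{j+m}. \tag{B.4}$$

From now on, let $n/4\le j\le n/2$. For $m\le n/4$, we have $\|\bar g_{j+m}\|_1\ge\alpha^2$ and $\|\bar g_{j+m}\|_2\le B$. By (B.3) and (B.4), for each $\eta>0$ there is $c(\eta)>0$ such that
$$\nu\big(g_j<c(\eta)\big)\le\eta, \tag{B.5}$$
provided $n$ is large in terms of $\eta$. Only three fixed values of $\eta$ are used below.

Put $|\phi|_j=\langle|\phi|,\bar g_j\rangle$. Splitting according to the event in (B.5) gives
$$\|e_j\phi\|_1\le\sqrt\eta\,\|\phi\|_2+|\phi|_j/c(\eta). \tag{B.6}$$
The same is true with $g'$ in place of $g$. Take $\phi=f_j$ or $f'_j$, and $\sqrt\eta=\alpha^2/(2B)$. It follows that the four inner products in (B.2) lie in $[c_0,B^2]$, for a constant $c_0>0$.

*Step 3: An inequality between two norms.* By (B.1), $\langle A_j\phi,\bar g_{j+1}\rangle=\langle\phi,\bar g_j\rangle$. Thus $|A_j\phi|_{j+1}\le|\phi|_j$, with equality when $\phi\ge0$.

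By (3) and Young's inequality,
$$\|A_j\phi\|_2\le\alpha^{-2}\|\phi\|_2^\theta\|e_j\phi\|_1^{1-\theta}\le\tfrac14\|\phi\|_2+C_1\|e_j\phi\|_1. \tag{B.7}$$
Use (B.6) with $C_1\sqrt\eta=1/4$. This gives $\|A_j\phi\|_2\le\frac12\|\phi\|_2+C_2|\phi|_j$. Iterating, for $m\ge1$ and $j+m\le n/2$,
$$\|A_j^{(m)}\phi\|_2\le\tfrac12\|\phi\|_2+2C_2|\phi|_j. \tag{B.8}$$

*Step 4: Contraction.* We combine the two norms in the manner of [19]. Let
$$h_j=\frac{f_j}{\langle f_j,\bar g_j\rangle}-\frac{f'_j}{\langle f'_j,\bar g_j\rangle}.$$
Then $h_{j+1}=A_jh_j$, $\langle h_j,\bar g_j\rangle=0$, and $\|h_j\|_2\le2B/c_0$. If $h_j=0$, it stays zero. Otherwise there are two cases.

*Case (a):* $\|h_j\|_2>8C_2|h_j|_j$. Then (B.8) gives $\|h_{j+m}\|_2\le\frac34\|h_j\|_2$.

*Case (b):* $\|h_j\|_2\le8C_2|h_j|_j$. The positive and negative parts of $h_j$ satisfy
$$\frac{\|h_j\|_2}{16C_2}\le\tfrac12|h_j|_j=|h_j^\pm|_j=|A_jh_j^\pm|_{j+1}\le B\|A_jh_j^\pm\|_2 .$$
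The first inequality in (B.7) now implies $\|e_jh_j^\pm\|_1\ge c\|h_j\|_2$.

By (B.3) and (B.4), we can fix a constant $m$ such that each of $A_j^{(m)}h_j^\pm$ is at least $c'\|h_j\|_2$ outside a set of measure $\alpha^2/4$. Also $\nu(e_{j+m}=1)\ge\alpha^2$, and (B.5) applies with $\eta=\alpha^2/4$. So, on a set of measure at least $\alpha^2/4$, both lower bounds hold and $\bar g_{j+m}$ is bounded below by a positive constant. Therefore
$$
\begin{aligned}
|h_{j+m}|_{j+m}&=|h_j|_j-2\big\langle\min\big(A_j^{(m)}h_j^+,A_j^{(m)}h_j^-\big),\bar g_{j+m}\big\rangle\\
&\le|h_j|_j-c_3\|h_j\|_2 .
\end{aligned}
$$

Use this $m$ in both cases, and put
$$V_j=|h_j|_j+\beta\|h_j\|_2,\qquad\beta=c_3/(4C_2B).$$
In case (a), $V_{j+m}\le V_j-\frac\beta4\|h_j\|_2$. In case (b), (B.8) and $|h_j|_j\le B\|h_j\|_2$ give $V_{j+m}\le V_j-\frac{c_3}2\|h_j\|_2$. Since $V_j\le(B+\beta)\|h_j\|_2$, both cases give $V_{j+m}\le(1-c_4)V_j$ for a constant $c_4>0$.

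Iterating from $\lceil n/4\rceil$, we reach an index $j\le n/2$ with $\|h_j\|_2\le Ce^{-\gamma n}$. At this index,
$$\frac{\langle f_j,\bar g'_j\rangle}{\langle f_j,\bar g_j\rangle}-\frac{\langle f'_j,\bar g'_j\rangle}{\langle f'_j,\bar g_j\rangle}=\langle h_j,\bar g'_j\rangle=O(e^{-\gamma n}).$$
All four inner products lie in $[c_0,B^2]$, so (B.2) equals $1+O(e^{-\gamma n})$. □

## APPENDIX C
## PROOF OF THEOREM 2

By Lemma 3 and Theorem 1, it suffices to prove (9) for $\nu$.

For a function $\phi$ on words, put $(\tau_u\phi)(v)=\phi(uv)$, and let $T=\sum_{a\in S}\tau_a$. Let $\mathcal V$ be the finite-dimensional span of the functions $\tau_u\nu$, with the supremum norm. Every $\phi\in\mathcal V$ satisfies $\phi(v)=\sum_a\phi(va)$. Hence $\|\phi\|=\phi(\varnothing)$ whenever $\phi$ is nonnegative.

*Step 1: An interior point.* By stationarity, $\tau_u\nu=\sum_a\tau_{au}\nu$. So for some $k$, the functions $\tau_u\nu$ with $|u|=k$ span $\mathcal V$. Their sum is $\nu$. Therefore the cone $\mathcal C_0$ generated by all the $\tau_u\nu$ contains a closed ball of some radius $\rho>0$ around $\nu$.

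Mixing gives $T^m\phi\to\phi(\varnothing)\nu$ pointwise. Since $\mathcal V$ has finite dimension, we can fix $m$ such that
$$\|T^m\phi-\phi(\varnothing)\nu\|\le\tfrac\rho2\|\phi\|\qquad(\phi\in\mathcal V). \tag{C.1}$$

*Step 2: A larger cone.* For a letter $a$ and a word $v$ of length $m$, put
$$\sigma_{a,v}=(\tau_v-\alpha^mT^m)\,\tau_a .$$
Let $\mathcal C\supset\mathcal C_0$ be the closed convex cone generated by the images of $\nu$ under all finite products of the operators $\tau_a$ and $\sigma_{a,v}$. It is invariant under these operators.

Every element of $\mathcal C$ is a nonnegative function. To see this, note that a value of a generator is the expectation of a product of letter indicators and of factors $\mathbf 1\{X_B=v\}-\alpha^m$. Here the sets $B$ are blocks of length $m$ in the column, separated from each other by at least one site. No cell meets two of these blocks. Given the rest of the plane, they are therefore independent, and each factor has nonnegative conditional mean.

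In particular, $\mathcal C$ is pointed. Write $\preceq$ for the order that it defines.

*Step 3: Contraction.* Let $\phi\in\mathcal C$ and $|v|=m$. Since $\sigma_{a,v}\phi\in\mathcal C$, (C.1) gives
$$\tau_{av}\phi\succeq\alpha^mT^m\tau_a\phi\succeq\tfrac12\alpha^m\phi(a)\,\nu .$$
Since $\|\tau_{av}\phi\|\le\phi(a)$, we also have $\tau_{av}\phi\preceq\rho^{-1}\phi(a)\,\nu$.

Thus each word of length $m+1$ maps $\mathcal C$ onto a subcone of bounded projective diameter. By Birkhoff's theorem, for any word $u$ and any long word $v$, the projective distance between $\tau_v\tau_u\nu$ and $\tau_v\nu$ is at most $Ce^{-\gamma|v|}$. The order $\preceq$ implies the pointwise order. Evaluating the two functions at $z$ and at the empty word therefore gives (9). □
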